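\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{defin}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\avg}{avg}

\title{Efficient Distributed Online Estimation of Spiked Eigenvalues
with Arbitrarily Many Heterogeneous Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the spikes $\lambda_1>\dots>\lambda_k$ of a $p$-dimensional covariance matrix with noise level $\sigma^2$ from data streams held by $L$ nodes. The effective sample sizes $N_\ell$ are unequal and of order $p$. The central limit theorem of Yan, Hu, Zhang and Li (2026) for this problem has a standard error much larger than $p^{-1/2}$, restricts the growth of $L$, and needs every node to be above the phase transition. We construct an estimator that also exchanges $O(k)$ scalars per node and is asymptotically normal at the pooled rate $(Lp)^{-1/2}$, provided the drift is smaller than this rate. The number of nodes is unrestricted, and only a fraction of them need be supercritical. Up to an arbitrarily small relative loss, the inverse variance is
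\[
\mathcal I_j=\sum_{\ell=1}^L\frac{(N_\ell-p\sigma^4/\lambda_j^2)_+}{2(\lambda_j+\sigma^2)^2}.
\]
We then prove that this constant is optimal. For Gaussian data, $1/\mathcal I_j$ is the exact local asymptotic minimax risk over all interactive protocols that exchange $o(p)$ bits per node. The conclusion fails if $o(p)$ is replaced by $O(p)$.
\end{abstract}

\textbf{MSC2020 subject classifications:} Primary 62H25; secondary 62E20, 62C20

\section{Introduction\label{sec:1}}

Trading venues, hospitals and sensor stations often observe the same high-dimensional process at different rates, and can share only a few numbers about what they have seen. The leading covariance eigenvalues measure the strength of the common factors in such a system. Two questions arise for anyone who monitors them. Does accuracy keep improving as nodes join the network? How much accuracy is lost because the data cannot be pooled? We answer both when each local sample size is comparable to the dimension.

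For one sample of size $N\asymp p$, the spiked covariance model is well understood. A spike $\lambda$ produces an outlying sample eigenvalue once $N$ exceeds $p\sigma^4/\lambda^2$. This is the Baik--Ben Arous--P\'ech\'e (BBP) transition \citep{bbp}. The outlier is asymptotically normal \citep{paul,baiyao}, and inverting its limit gives a root-$N$ estimator \citep{baiding}. \citet{djo} proved local asymptotic normality of a supercritical spectrum, with the outlier as central statistic. The first-order limit leaves a bias that is generally of order $1/p$; see \citet{yj}.

For distributed data, eigenspace estimation was studied by \citet{fan} and \citet{chen}, whose messages are $p$-dimensional. For the eigenvalues themselves, \citet{yanhu} proved asymptotic normality of an optimally weighted average of inverted local outliers, computed from static samples. Averaging does not reduce the local bias, and a bias of order $1/p$ matches the pooled standard error when $L\asymp p$. Lower bounds under communication constraints were developed by \citet{zhang}, \citet{braverman} and \citet{barnes}, and \citet{hadar} found the exact constant for interactive estimation of a correlation. We know of no sharp bound of this kind for a spiked eigenvalue.

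The closest work is \citet{source}, which treats streams with forgetting and drift. Each node evaluates a Rayleigh quotient on its newest batch and inverts the limiting attenuation map. The server then takes an adaptive weighted average. The main result there, Theorem~5, is a central limit theorem at rate $\mathsf N_t^{-1/2}$, where $\mathsf N_t$ is an effective aggregation sample size. Its hypotheses force $\mathsf N_t=o(p)$ and, in a steady design, $L=o(p^{1/3})$; see Remark~\ref{rem:compare}. They also place every node above the transition. Efficiency is assessed relative to other weightings of the same statistics.

We replace asymptotic bias correction by moment equations that are exactly unbiased. The ingredients are cycle statistics, which were used to estimate spectral moments by \citet{lnw} and \citet{kv}. Long cycles and self-avoiding paths are known to reach sharp thresholds in planted models \citep{mns,hs,bm,dhs}. Our contribution on this side is to show that a suitable combination of cycles of length $O(\log p)$ isolates one spike and has the efficient variance.

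There are two main results. Theorem~\ref{thm:clt} gives joint asymptotic normality at rate $(Lp)^{-1/2}$ for every $L$, under $4+\epsilon_1$ moments and general memory weights. Theorem~\ref{thm:lower} shows that no protocol with $o(p)$ bits per node has a smaller asymptotic variance, however many rounds it uses. In effect, every node loses exactly $p\sigma^4/\lambda_j^2$ observations, or all of them if it has fewer. For fixed $L$ and static supercritical samples, the variance $1/\mathcal I_j$ is already attained by weighting the local outliers as in \citet{yanhu}. What is new is its attainment online for arbitrary $L$, and its optimality among all such protocols.

Section~\ref{sec:2} describes the model and Section~\ref{sec:3} the procedure. Section~\ref{sec:4} states the results, and Section~\ref{sec:5} discusses their limitations. All proofs are in the Appendix.

\section{Model Setup and Problem Formulation\label{sec:2}}

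We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, $\|\cdot\|_{op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|X\|_\beta=(\E|X|^\beta)^{1/\beta}$. Also $x_+=\max(x,0)$ and $(D)_r=D(D-1)\cdots(D-r+1)$. Limits are taken as $p\to\infty$ with $k$ fixed. The time $t$, the number of nodes $L\ge1$ and the parameters may depend on $p$ in any way that the assumptions permit. Constants $C,c>0$ never depend on $p$, $t$ or $L$, and inequalities are asserted for large $p$.

\subsection{High-Dimensional Spiked Covariance Model}

Observations made at time $s$ have mean zero and covariance $\Sigma_s$. At the time $t$ of interest,
\[
\Sigma:=\Sigma_t=\sum_{j=1}^k\lambda_jv_jv_j^\top+\sigma^2I_p ,
\qquad \lambda_1>\dots>\lambda_k>\lambda_{k+1}:=0,
\]
with orthonormal $v_j$. The rank $k$ is known, and the other parameters are not. Put
\[
\mu_0=\sigma^2,\qquad \mu_j=\lambda_j+\sigma^2,\qquad
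P_j=v_jv_j^\top,\qquad P_0=I_p-\sum_{j=1}^kP_j,\qquad
\tau_j=\frac{p\sigma^4}{\lambda_j^2}.
\]
We call $\tau_j$ the critical sample size of the $j$-th spike.

\subsection{Distributed Streaming Observation Model}

Nodes $\ell=1,\dots,L$ are those that report at time $t$. At each of its activation times $s\le t$, node $\ell$ receives a batch $X_{\ell,s,1},\dots,X_{\ell,s,n^\ell_s}$ and gives it a raw weight $\tilde\pi_{\ell,s}>0$. Activation times, batch sizes and weights are deterministic and known to the server. The normalised weights and the effective sample size are
\[
\pi_{\ell,s}=\frac{\tilde\pi_{\ell,s}}{\sum_{u\le t}\tilde\pi_{\ell,u}},
\qquad
N_\ell=\Bigl(\sum_{s\le t}\frac{\pi_{\ell,s}^2}{n_s^\ell}\Bigr)^{-1}.
\]
Each observation of batch $s$ thus has weight $\pi_{\ell,s}/n^\ell_s$. If $\tilde\pi_{\ell,s}=n_s^\ell$, then $N_\ell$ is the number of observations. Exponential forgetting with steps $\alpha_s\in(0,1)$, as in \citet{source}, corresponds to $\tilde\pi_{\ell,s}=\alpha_s/\prod_{u\le s}(1-\alpha_u)$, the product running over activation times. We measure drift by
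\[
\Delta=\max_{\ell\le L}\sum_{s\le t}\pi_{\ell,s}
\Bigl(1+\frac{\log p}{n_s^\ell}\Bigr)\|\Sigma_s-\Sigma\|_{op}.
\]
The window drift of \citet{source} has the same form, with $p$ in place of $\log p$. Finally, define
\begin{equation}\label{eq:info}
I_{\ell,j}=\frac{(N_\ell-\tau_j)_+}{2\mu_j^2},
\qquad \mathcal I_j=\sum_{\ell=1}^LI_{\ell,j}.
\end{equation}

\section{Methodology\label{sec:3}}

The procedure uses a margin $\epsilon>0$, an exponent $\gamma\in(0,1/2]$, and three fixed positive integers $K_1,d,K_2$. Set
\[
m=\lceil K_1\log p\rceil,\qquad M=m+kd+1,\qquad D=K_2M,\qquad \delta=p^{-\gamma/2}.
\]

Each node splits its stream into $D$ blocks. An observation from batch $s$ belongs to the class $\lfloor\sqrt p\,\log(\tilde\pi_{\ell,s}/n_s^\ell)\rfloor$, and the members of each class are dealt to the blocks cyclically as they arrive. Let $S_{\ell,b}$ be the weighted average of $XX^\top$ over block $b$, with the weights renormalised to sum to one in the block. These $D$ matrices are updated recursively.

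Write $\avg$ for the average over ordered tuples $(b_1,\dots,b_r)$ of distinct blocks. Define a linear functional on polynomials of degree at most $M$ by
\[
U_\ell[1]=p,\qquad U_\ell[x^r]=\avg\tr(S_{\ell,b_1}\cdots S_{\ell,b_r}).
\]
The blocks are independent. Hence, without drift, $\E U_\ell[q]=\tr q(\Sigma)$ exactly, whatever the distribution of the data. For $y=(y_0,\dots,y_k)$ we use the filters
\begin{equation}\label{eq:filter}
q_0(x)=x,\qquad
q_j(x)=q_j(x;y)=(x-y_0)^m\prod_{1\le i<j}(x-y_i)^d,\quad 1\le j\le k .
\end{equation}
When $y$ is close to $\mu=(\mu_0,\dots,\mu_k)$, the first factor of $q_j$ suppresses the noise and the smaller spikes. The product suppresses the larger spikes.

A node $\ell_*$ with the largest $N_\ell$ supplies a pilot value for $y$. It computes, in order,
\begin{equation}\label{eq:pilot}
\tilde\mu_0=\frac{U_{\ell_*}[x]}p,\qquad
\tilde\mu_j=\frac{U_{\ell_*}[x\,q_j(x;\tilde\mu)]}{U_{\ell_*}[q_j(x;\tilde\mu)]},\quad 1\le j\le k .
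\end{equation}
This is possible because $q_j$ involves only $y_0,\dots,y_{j-1}$. Each value is clipped to $[0,p]$ and rounded to a multiple of $1/p$ as it is computed.

The server weights a node by its excess over the critical sample size, with a taper near zero:
\[
\psi(N,\tau)=\bigl(\min\{N-\tau,\ 2N-2(1+\epsilon)\tau\}\bigr)_+,
\qquad
\omega_\ell(\tau)=\frac{\psi(N_\ell,\tau)}{\sum_{\ell'}\psi(N_{\ell'},\tau)} .
\]
Let $\tilde\tau_j=p\tilde\mu_0^2/(\tilde\mu_j-\tilde\mu_0)^2$ and $\tilde\omega_{\ell,j}=\omega_\ell(\tilde\tau_j)$ for $j\ge1$, and let $\tilde\omega_{\ell,0}=1/L$. With $q_j=q_j(\cdot\,;\tilde\mu)$, the estimator $\hat\mu$ is the solution in the cube $|x-\tilde\mu|_\infty\le2\delta$ of
\begin{equation}\label{eq:moment}
(p-k)q_j(x_0)+\sum_{i=1}^kq_j(x_i)=\sum_{\ell=1}^L\tilde\omega_{\ell,j}\,\check U_{\ell,j},
\qquad 0\le j\le k .
\end{equation}
Here $\check U_{\ell,j}$ is $U_\ell[q_j]$ rounded at random, without bias, to an adjacent multiple of $p^{-m}$. If a quantity above is undefined, or the solution is not unique, it is set to zero. Algorithm~\ref{alg} summarises the procedure.

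\begin{algorithm}[ht]
\caption{Distributed online spike estimation by filtered cycle moments\label{alg}}
\begin{algorithmic}[1]
\State On each arrival, a node updates one of its block covariances $S_{\ell,b}$.
\State At a reporting time, node $\ell_*$ sends the pilot \eqref{eq:pilot}, and the server forwards it to all nodes.
\State Node $\ell$ returns the $k+1$ numbers $\check U_{\ell,0},\dots,\check U_{\ell,k}$.
\State The server solves \eqref{eq:moment} and outputs $\hat\lambda_j=\hat\mu_j-\hat\mu_0$ for $1\le j\le k$.
\end{algorithmic}
\end{algorithm}

The local computation takes polynomial time. Define matrices $Z_\emptyset=I_p$ and $Z_{\mathcal B}=\sum_{b\in\mathcal B}Z_{\mathcal B\setminus\{b\}}S_{\ell,b}$ for sets of blocks $\mathcal B$. Then $U_\ell[x^r]=\sum_{|\mathcal B|=r}\tr Z_{\mathcal B}/(D)_r$. This needs at most $D2^D=p^{O(1)}$ matrix products.

\section{Theoretical Results\label{sec:4}}

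The results come in three parts.
\begin{itemize}
\item Section~\ref{sec:4.1} expands the statistic of one node. The mean of the remainder is controlled by the drift alone.
\item Section~\ref{sec:4.2} deduces asymptotic normality of the global estimator for every $L$.
\item Section~\ref{sec:4.3} gives the matching lower bound.
\end{itemize}

\subsection{Local Spectral Inference\label{sec:4.1}}

Fix a constant $c_0\in(0,1)$.

\begin{assum}\label{a:moment}
$X_{\ell,s,i}=\Sigma_s^{1/2}z_{\ell,s,i}$. All entries of all the vectors $z_{\ell,s,i}$ are independent. They have mean $0$, variance $1$, fourth moment $3+K_4$ for a constant $K_4>-2$, and uniformly bounded moments of order $4+\epsilon_1$ for some $\epsilon_1\in(0,2]$. Either $K_4=0$ or $\max_j|v_j|_\infty\to0$.
\end{assum}

\begin{assum}\label{a:spike}
$\sigma^2\ge c_0$, $\min_{j\le k}(\lambda_j-\lambda_{j+1})\ge c_0$, and $\max_{s\le t}\|\Sigma_s\|_{op}\le1/c_0$.
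\end{assum}

\begin{assum}\label{a:prop}
$\pi_{\ell,s}/n_s^\ell\le1/(c_0p)$ and $N_\ell\le p/c_0$ for all $\ell,s$. In particular $N_\ell\ge c_0p$.
\end{assum}

\begin{assum}\label{a:drift}
$\Delta\le p^{-\gamma}$.
\end{assum}

Throughout, $0<\epsilon\le c_0/2$. The integers $K_1,d,K_2$ are chosen as in \eqref{eq:tuning}, in terms of $c_0,\epsilon,\gamma$ only. Node $\ell$ is called \emph{$j$-admissible} if $N_\ell\ge(1+\epsilon/2)\tau_j$. For symmetric $A$, let $Q(A)=2\|A\|_F^2+K_4\sum_iA_{ii}^2$.

\begin{lemma}[Balanced blocks]\label{lem:block}
Under Assumptions~\ref{a:moment}--\ref{a:drift}, uniformly in $\ell$, $b$ and symmetric $A$,
\[
\|\E S_{\ell,b}-\Sigma\|_{op}\le C\Delta,\qquad
\Var\tr(AS_{\ell,b})=(1+o(1))\frac D{N_\ell}\,Q(\Sigma^{1/2}A\Sigma^{1/2}).
\]
\end{lemma}

Put $\Xi_b=S_{\ell,b}-\E S_{\ell,b}$. The leading fluctuation at node $\ell$ is the centred variable
\begin{equation}\label{eq:L}
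\mathcal L_{\ell,j}=\sum_{r=1}^M\lambda_j^{1-r}Y_{j,r},\qquad
Y_{j,r}=\avg\, v_j^\top\Xi_{b_1}P_0\Xi_{b_2}P_0\cdots P_0\Xi_{b_r}v_j .
\end{equation}

\begin{lemma}[Local expansion]\label{lem:expand}
Let Assumptions~\ref{a:moment}--\ref{a:drift} hold and let $\ell$ be $j$-admissible. Let $y\in\mathbb C^{k+1}$ be deterministic with $|y-\mu|_\infty\le2\delta$, and let $q(x)$ be $q_j(x;y)$ or $xq_j(x;y)$. Then $\|\mathcal L_{\ell,j}\|_2\le Cp^{-1/2}$ and
\[
U_\ell[q]=\tr q(\Sigma)+q'(\mu_j)\mathcal L_{\ell,j}+m\lambda_j^m\,\mathcal R,
\qquad
|\E\mathcal R|\le C\Delta,\qquad
\|\mathcal R\|_2\le C\Bigl(\frac{\log^9p}p+\Delta\Bigr).
\]
\end{lemma}

Complex values of $y$ are allowed because this gives uniformity in the pilot, which depends on the data.

\begin{lemma}[Local asymptotic normality of the leading term]\label{lem:clt}
Under Assumptions~\ref{a:moment}--\ref{a:drift}, consider the vector $(I_{\ell,j}^{1/2}\mathcal L_{\ell,j})_j$, indexed by those $j$ for which $\ell$ is $j$-admissible. Its Wasserstein-$2$ distance from a standard Gaussian vector tends to zero, uniformly in $\ell$.
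\end{lemma}

\begin{rem}
The memory weights enter the threshold and the variance only through $N_\ell$. By contrast, the outliers of a weighted sample covariance matrix depend on the whole weight profile, and the closed forms of \citet{source} are those of a flat profile.
\end{rem}

\subsection{Aggregation and Asymptotic Inference\label{sec:4.2}}

\begin{assum}\label{a:frac}
At least $c_0L$ nodes satisfy $N_\ell\ge(1+c_0)\tau_k$.
\end{assum}

The other nodes may be critical or subcritical. With the convention $0/0=0$, let
\[
\mathsf v_j^2=\sum_{\ell=1}^L\frac{\omega_\ell(\tau_j)^2}{I_{\ell,j}} .
\]

\begin{theo}[Asymptotic normality for any number of nodes]\label{thm:clt}
Under Assumptions~\ref{a:moment}--\ref{a:frac}, the following hold for every sequence $L=L(p)\ge1$.
\begin{enumerate}
\item[(i)] There are random variables with $(Z_1,\dots,Z_k)\stackrel d\longrightarrow\mathcal N(0,I_k)$ such that
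\[
\hat\lambda_j-\lambda_j=\mathsf v_jZ_j+O_{\PP}(\Delta),\qquad 1\le j\le k .
\]
\item[(ii)] $\mathcal I_j\asymp Lp$ and $1\le\mathcal I_j\mathsf v_j^2\le1+\epsilon/c_0^2$. If no $N_\ell$ lies in $(\tau_j,(1+2\epsilon)\tau_j)$, then $\mathsf v_j^2=1/\mathcal I_j$.
\item[(iii)] For one report, each node sends and receives $O(k)$ scalars, of total expected length $O(\log^2p)$ bits.
\end{enumerate}
\end{theo}

\begin{coro}[Feasible inference]\label{cor:ci}
Suppose also that $\Delta\sqrt{Lp}\to0$. Let $\hat{\mathsf v}_j$ be $\mathsf v_j$ with $(\mu_j,\tau_j)$ replaced by $(\tilde\mu_j,\tilde\tau_j)$. Then
$\bigl((\hat\lambda_j-\lambda_j)/\hat{\mathsf v}_j\bigr)_{j\le k}\stackrel d\longrightarrow\mathcal N(0,I_k)$.
\end{coro}

\begin{rem}\label{rem:compare}
Theorem~5 of \citet{source} rests on their Assumption~14. Part (ii) of that assumption requires an average of lag terms to be $o(\mathsf N_t^{-1/2})$, and each lag term is at least $N_\ell^{-1/2}$. Hence $\mathsf N_t=o(p)$, and the variance in Theorem~\ref{thm:clt} is smaller than theirs by a factor $Lp/\mathsf N_t\gg L$. Next take a steady design with $L$ active nodes and batches of size $n$. The lag is then at least of order $\sqrt{n/p}$, and $\mathsf N_t\ge Ln$, so $Ln^2=o(p)$. Part (iii) adds $L=o(n)$, and therefore $L=o(p^{1/3})$. Theorem~\ref{thm:clt} has no condition on $L$, and it allows batches of size one as well as batches of order $p$.
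\end{rem}

\subsection{Efficiency under Communication Constraints\label{sec:4.3}}

In this section there is no drift. Node $\ell$ holds $N_\ell\in[c_0p,p/c_0]$ independent $\mathcal N(0,\Sigma)$ observations. Fix $\sigma^2>0$, spikes $\lambda_1^\circ>\dots>\lambda_k^\circ>0$ and an index $j$. Let $\varrho_p\to0$ with $\varrho_p\sqrt p\to\infty$. The parameter set $\Theta_p$ consists of the spiked matrices with noise level $\sigma^2$, arbitrary eigenvectors, $\lambda_i=\lambda_i^\circ$ for $i\ne j$, and $|\lambda_j-\lambda_j^\circ|\le\varrho_p$. Write $\mathcal I_j^\circ$ for \eqref{eq:info} at $\lambda_j^\circ$.

\begin{defin}\label{def:protocol}
A \emph{protocol} is a finite sequence of messages. Each has a prescribed sender and receiver among the nodes and the server, and is a word of a prescribed prefix-free binary code. A message is a measurable function of the sender's data, the messages the sender has received, and a shared random seed independent of the data. The estimator is any function of the seed and of all the messages. The protocol has \emph{budget} $B$ if, for every $\Sigma\in\Theta_p$, the expected number of bits sent or received by a node, averaged over the nodes, is at most $B$.
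\end{defin}

Computation and the number of rounds are unrestricted. Each node may use all of its data from the start, so online procedures are included.

\begin{theo}[Lower bound for interactive protocols]\label{thm:lower}
Let $L=L(p)\ge1$ be arbitrary, and let $\mathcal J\ge\max\{\mathcal I_j^\circ,cLp\}$ for some constant $c>0$. For any protocols with budget $B=o(p)$ and estimators $\hat\lambda$, and any $\mathsf A>1$,
\[
\liminf_{p\to\infty}\ \sup_{\Sigma\in\Theta_p}
\E\min\{\mathcal J(\hat\lambda-\lambda_j)^2,\mathsf A^2\}\ \ge\ (1-\mathsf A^{-2})^2 .
\]
\end{theo}

In particular, if all nodes are subcritical, no such protocol attains the rate $(Lp)^{-1/2}$ uniformly on $\Theta_p$. This holds even when the pooled sample is far above the transition.

\begin{coro}[Exact minimax constant]\label{cor:minimax}
Let Assumption~\ref{a:frac} hold at $\lambda^\circ$, and let $\log^2p\ll B\ll p$. With the infimum taken over protocols of budget $B$,
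\[
\lim_{\mathsf A\to\infty}\ \liminf_{p\to\infty}\ \inf\ \sup_{\Sigma\in\Theta_p}
\E\min\{\mathcal I_j^\circ(\hat\lambda-\lambda_j)^2,\mathsf A^2\}=1 ,
\]
and the same is true with $\limsup$.
\end{coro}

Theorem~\ref{thm:lower} follows from a bound for a single node talking to a partner who knows the eigenvector. Call a function of two arguments \emph{rectangular} if it takes countably many values and its level sets are product sets. The transcript of a deterministic two-party protocol has this property.

\begin{lemma}[Information released by one node]\label{lem:one}
Let $n\asymp p$, let $\vartheta$ lie in a fixed compact subset of $(0,\infty)$, and put $a=\sqrt{\vartheta/p}$. Let $g\in\mathbb R^n$, $\xi\in\mathbb R^p$ and $Z\in\mathbb R^{n\times p}$ have independent standard Gaussian entries. Define
\[
X=ag\xi^\top+Z,\qquad \theta=a^2|\xi|^2,\qquad v=\frac\xi{|\xi|},\qquad
\mathsf S=\frac{|Xv|^2-n(1+\theta)}{2(1+\theta)^2}.
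\]
If $\Pi=\Pi(X,\xi)$ is rectangular with entropy $\mathsf H$ in nats, then for every integer $r_0\ge1$,
\[
\bigl\|\E[\mathsf S\mid\Pi,\xi]\bigr\|_2^2\le
\frac{(n-p/\vartheta^2)_+}{2(1+\vartheta)^2}+\frac n{r_0}+C_{r_0}\,p^{3/4}(1+\mathsf H)^{1/4}.
\]
\end{lemma}

Given $\xi$, the rows of $X$ are independent $\mathcal N(0,I_p+\theta vv^\top)$ vectors, and $\mathsf S$ is the score for $\theta$. The proof constructs a sequence of orthogonal polynomials that a short conversation cannot tell apart from the score. Their best convex combination gives the sharp constant.

The last result shows that the range $B=o(p)$ cannot be enlarged to $B=O(p)$.

\begin{prop}[A linear budget removes the loss]\label{prop:linear}
Let $L\ge p^4$ and $\mathcal I^{\rm cen}=\sum_\ell N_\ell/\{2(\lambda_j^\circ+\sigma^2)^2\}$. For every $\varepsilon>0$ there are protocols with budget $C_\varepsilon p$ such that, for every $\mathsf A$,
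\[
\limsup_{p\to\infty}\sup_{\Sigma\in\Theta_p}
\E\min\{\mathcal I^{\rm cen}(\hat\lambda-\lambda_j)^2,\mathsf A^2\}\le1+\varepsilon .
\]
\end{prop}

\section{Discussion\label{sec:5}}

With short messages, the value of a node is its effective sample size in excess of the BBP threshold. These values add over a network of any size. A polylogarithmic number of bits per node collects them, and nothing more is gained to first order until the budget is of order $p$.

The results have limitations. The design is deterministic, whereas \citet{source} allow it to depend on past data. The confidence intervals are much shorter than theirs, and so they tolerate less drift; for larger drift, Theorem~\ref{thm:clt} gives the error bound $O_{\PP}(\Delta)$. The running time is polynomial, but its exponent is large and grows as $\epsilon\to0$. We make no claim about numerical performance. The lower bound concerns static Gaussian data. We have not determined the minimax constant for $B\asymp p$, or the rate when all nodes are subcritical.

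\appendix

\section{Proofs for Section~\ref{sec:4.1}}

\subsection{Notation and standard inequalities}

We fix a node, drop the index $\ell$, and write $N=N_\ell$. Put $E_b=\E S_b-\Sigma$ and $H_b=S_b-\Sigma=\Xi_b+E_b$. For a given $j$, define
\[
\varkappa=(1+\epsilon/2)^{1/8},\qquad \rho=\lambda_j/\varkappa^2,\qquad
R=\max\{\lambda_j/\varkappa,\ (\lambda_j+\lambda_{j+1})/2\}.
\]
Both $\rho/R$ and $R/\lambda_j$ are at most $1-c$. If the node is $j$-admissible, then $\varkappa^2\sigma^2\sqrt{p/N}\le\rho$. Choose $K_1$, then $d$, and $K_2$ so that, for all $j$ and all parameters allowed by Assumption~\ref{a:spike},
\begin{equation}\label{eq:tuning}
p^2R^m\le\lambda_j^m,\qquad p\,\lambda_1^m\delta^{d-1}\le\lambda_j^m,\qquad \varkappa^2(1-1/K_2)>1 .
\end{equation}

Let $W$ be a symmetric $p\times p$ matrix with independent centred Gaussian entries on and above the diagonal, of variance $2+K_4$ on the diagonal and $1$ elsewhere. Then $\Var\tr(AW)=Q(A)$. Set $G=\varkappa N^{-1/2}\Sigma^{1/2}W\Sigma^{1/2}$. We view symmetric matrices as a Euclidean space. Lemma~\ref{lem:block} and \eqref{eq:tuning} give the inequality of covariance operators
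\begin{equation}\label{eq:dom}
\Cov\Xi_b\preceq(D-M)\Cov G .
\end{equation}

We use the following standard facts. In (F1) and (F2), $f$ is a polynomial in a standard Gaussian vector.
\begin{itemize}
\item[(F1)] $\|f-\E f\|_\beta\le C\sqrt\beta\,\|\,|\nabla f|\,\|_\beta$ for $\beta\ge2$ \citep{pisier}.
\item[(F2)] The total variation distance between $f$ and the normal law with the same mean and variance is at most $2\sqrt5\,\|\,|\nabla f|\,\|_4\,\|\,\|\nabla^2f\|_{op}\|_4/\Var f$ \citep[Theorem~2.2]{chatterjee}.
\item[(F3)] For $\beta=2+\epsilon_1/2$ and $z$ as in Assumption~\ref{a:moment}, $\|z^\top Az-\tr A\|_\beta\le C\|A\|_F$ \citep[Lemma~B.26]{bs}.
\item[(F4)] For martingale differences $d_i$ and $\beta\ge2$, $\|\sum d_i\|_\beta^2\le C_\beta\sum\|d_i\|_\beta^2$, by the Burkholder and Minkowski inequalities.
\item[(F5)] $\E\|W\|_{op}\le2\sqrt p+C\sqrt{\log p}$. By Gaussian concentration, $\PP(\|W\|_{op}>2\varkappa\sqrt p)\le e^{-cp}$, and $\|\,\|W\|_{op}\|_\beta\le C\sqrt p$ for $\beta\le p$.
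\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Let $w_i$ be the weights of the observations, so that $\sum w_i=1$, $\sum w_i^2=1/N$ and $\max w_i\le C/p$. Weights in one class differ by a factor of at most $e^{1/\sqrt p}$. Each block receives a fraction $1/D$ of each class, up to one observation. By a geometric series, the largest weights of the classes sum to $O(p^{-1/2})$, and their squares to $O(p^{-3/2})$. Hence
\[
\sum_{i\in b}w_i=D^{-1}+O(p^{-1/2}),\qquad \sum_{i\in b}w_i^2=(DN)^{-1}+O(p^{-3/2}).
\]
The renormalised weights $\bar w_i$ of block $b$ therefore satisfy $\bar w_i\le2Dw_i$ and $\sum_{i\in b}\bar w_i^2=(1+o(1))D/N$.

Batch $s$ gives at most $n_s/D+1$ observations to the block. Writing $s(i)$ for the arrival time of observation $i$, we get
\[
\sum_{i\in b}\bar w_i\|\Sigma_{s(i)}-\Sigma\|_{op}\le2\sum_s\pi_s(1+D/n_s)\|\Sigma_s-\Sigma\|_{op}\le C\Delta .
\]
This proves the first claim. Next, $\Var\tr(AS_b)=\sum_{i\in b}\bar w_i^2Q(\Sigma_{s(i)}^{1/2}A\Sigma_{s(i)}^{1/2})$. Since $\Sigma\succeq c_0I_p$, we have $\|\Sigma_s^{1/2}-\Sigma^{1/2}\|_{op}\le C\|\Sigma_s-\Sigma\|_{op}$. Replacing each $\Sigma_{s(i)}$ by $\Sigma$ thus changes the variance by at most $C(D/p)\Delta\|A\|_F^2$. This is negligible, because $K_4>-2$ implies $Q(\Sigma^{1/2}A\Sigma^{1/2})\asymp\|A\|_F^2$.
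\end{proof}

\subsection{Two auxiliary lemmas}

\begin{lemma}[Gaussian comparison]\label{lem:compare}
Let $\mathcal B$ be a set of $D'$ blocks, and let $\mathcal K$ be an $s$-linear form, where $D'-s\ge D-M$. Let $f$ be a polynomial such that $f(G)-\mathcal K(G,\dots,G)$ has degree less than $s$. Averaging over tuples of distinct blocks in $\mathcal B$,
\[
\|\avg\mathcal K(\Xi_{b_1},\dots,\Xi_{b_s})\|_2\le\|f(G)\|_2 .
\]
\end{lemma}

\begin{proof}
Symmetrising $\mathcal K$ changes neither side. The average is then over $\binom{D'}s$ sets of blocks, and the terms for different sets are orthogonal. Let $\Gamma=\Cov G$. By \eqref{eq:dom}, each term has second moment
\[
\Bigl\langle\mathcal K,\bigotimes_i\Cov\Xi_{b_i}\,\mathcal K\Bigr\rangle\le(D-M)^s\langle\mathcal K,\Gamma^{\otimes s}\mathcal K\rangle .
\]
Since $(D-M)^s\le(D')_s$, the average has second moment at most $s!\langle\mathcal K,\Gamma^{\otimes s}\mathcal K\rangle$. This is the second moment of the projection of $f(G)$ on the $s$-th Wiener chaos.
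\end{proof}

For a word $\mathbf a=(a_1,\dots,a_r)\in\{0,\dots,k\}^r$, put $T_{\mathbf a}=\avg\tr(P_{a_1}H_{b_1}\cdots P_{a_r}H_{b_r})$.

\begin{lemma}[Bounds for words]\label{lem:word}
Let the node be $j$-admissible. Let $\mathbf a$ have length $r\le M$ and $h$ nonzero letters. With $\eta=CM^3(p^{-1/2}+\Delta)$,
\[
\|T_{\mathbf a}\|_2\le Cp\rho^r\quad(h=0),\qquad \|T_{\mathbf a}\|_2\le\rho^r\eta^h\quad(h\ge1).
\]
Moreover, $\|Y_{j,r}\|_2\le Cr^2\rho^rp^{-1/2}$ and $\|T_{(j,0,\dots,0)}-Y_{j,r}\|_2\le Cr\rho^r\Delta$.
\end{lemma}

\begin{proof}
\textbf{Step 1 (Chebyshev polynomials).}
Let $\mathsf T_n$ be the monic Chebyshev polynomial of degree $n$ for $[-2\rho,2\rho]$. On this interval, $|\mathsf T_n|\le2\rho^n$ and $|\mathsf T_n'|\le n^2\rho^{n-1}$. Define
\[
\Phi_1=G,\qquad \Phi_s=GP_0\,\mathsf T_{s-2}(P_0GP_0)\,P_0G\quad(2\le s\le M).
\]
Then $\Phi_s$ equals the product $GP_0G\cdots P_0G$ of $s$ copies of $G$, up to terms of lower degree.

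On the event $\|W\|_{op}\le2\varkappa\sqrt p$ we have $\|P_0GP_0\|_{op}\le2\rho$ and $\|G\|_{op}\le C$. Hence $\|\Phi_s\|_{op}\le C\rho^s$ there. In an eigenbasis, the differential of a matrix function multiplies entries by first divided differences. So on the same event the differential of $G\mapsto\Phi_s$ has norm at most $Cs^2\rho^s$, for the Frobenius norm. Off this event both quantities are at most $(C+C\|W\|_{op}/\sqrt p)^M$. By (F5) and Cauchy--Schwarz, for $\beta\le2M$ this contributes at most $C^Me^{-cp/(4M)}\le\rho^s$ to their $L^\beta$ norms.

The matrix $G$ is the image of a standard Gaussian vector under a linear map of norm $O(p^{-1/2})$. By (F1), for unit vectors $u,u'$ and $2\le\beta\le2M$,
\begin{equation}\label{eq:cheb}
\|\,\|\Phi_s\|_{op}\|_\beta\le C\rho^s,\qquad
\|u^\top(\Phi_s-\E\Phi_s)u'\|_\beta\le C\sqrt\beta\,s^2\rho^sp^{-1/2}.
\end{equation}

\textbf{Step 2 (arcs).}
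Let $h\ge1$. The trace in $T_{\mathbf a}$ is a product of $h$ arcs of the form $v_a^\top HP_0H\cdots P_0Hv_{a'}$, with lengths $r_1+\dots+r_h=r$. Expand each $H_b$ as $\Xi_b+E_b$. Fix the $e$ positions that carry a matrix $E_b$, and fix the blocks at those positions. What remains is the average of an $(r-e)$-linear form over the other $D-e$ blocks. If $e=r$ it is deterministic. Otherwise Lemma~\ref{lem:compare} applies, and we choose $f$ as follows. Replace every $\Xi_b$ by $G$. Within each arc, replace each maximal run of $s$ copies of $G$ by $\Phi_s$. Then centre each arc that contains no $E_b$. The last two operations change only terms of lower degree.

Bound each arc that contains some $E_b$ by the product of the operator norms of its factors. Apply H\"older's inequality to the at most $M$ random factors, and use \eqref{eq:cheb}. An arc without drift contributes $CM^{5/2}p^{-1/2}\rho^{r_i}$. An arc with $e_i\ge1$ drift factors has at most $e_i+1$ runs, and contributes $(C\Delta)^{e_i}\rho^{r_i}$. Average over the fixed blocks and sum over the positions. Since $M\Delta\to0$,
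\[
\|T_{\mathbf a}\|_2\le\prod_{i=1}^h\rho^{r_i}\bigl\{CM^{5/2}p^{-1/2}+(1+C\Delta)^{r_i}-1\bigr\}\le\rho^r\eta^h .
\]

For $h=0$, bound the trace by $p$ times the product of operator norms, without centring. This gives $Cp\rho^r(1+C\Delta)^r$. For $\mathbf a=(j,0,\dots,0)$ there is one arc. Its term without drift is $Y_{j,r}$, which is bounded by \eqref{eq:cheb} with $\beta=2$. The other terms total at most $\rho^r\{(1+C\Delta)^r-1\}\le Cr\rho^r\Delta$.
\end{proof}

\subsection{Proofs of the local results}

\begin{proof}[Proof of Lemma~\ref{lem:expand}]
The bound on $\mathcal L_{\ell,j}$ follows from Lemma~\ref{lem:word}.

\textbf{Step 1 (an exact expansion).}
Substitute $S_b=\Sigma+H_b$ in $U[x^n]$. A set of $r$ positions on an $n$-cycle, with one position marked, is described by the marked position and the $r$ gaps. Therefore
\[
U[x^n]=\tr\Sigma^n+\sum_{r=1}^n\frac nr\sum_{e_1+\dots+e_r=n-r}\avg\tr(\Sigma^{e_1}H_{b_1}\cdots\Sigma^{e_r}H_{b_r}).
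\]
Insert $\Sigma=\sum_a\mu_aP_a$. The sum of $\prod_i\mu_{a_i}^{e_i}$ over the gaps is the divided difference of $x^{n-1}$ at $\mu_{a_1},\dots,\mu_{a_r}$. By linearity,
\begin{equation}\label{eq:taylor}
U[q]-\tr q(\Sigma)=\sum_{r=1}^M\frac1r\sum_{\mathbf a\in\{0,\dots,k\}^r}T_{\mathbf a}\,
\frac1{2\pi\mathrm i}\oint\frac{q'(z)\,dz}{\prod_{i=1}^r(z-\mu_{a_i})},
\end{equation}
where the contour surrounds $\mu_0,\dots,\mu_k$.

\textbf{Step 2 (the contour).}
Use the disjoint circles $\mathcal C_0=\{|z-\mu_0|=R\}$, $\mathcal C_i=\{|z-\mu_i|=\delta\}$ for $1\le i<j$, and $\mathcal C_j=\{|z-\mu_j|=1/M\}$. The first surrounds $\mu_0,\mu_{j+1},\dots,\mu_k$, and stays at distance at least $c$ from every $\mu_a$. On bounded sets,
\begin{equation}\label{eq:qprime}
|q'(z)|\le Cm\,|z-y_0|^{m-1}\prod_{1\le i<j}|z-y_i|^{d-1}.
\end{equation}
Note that $M\delta\to0$. For a word of length $r\le M$ with $h$ nonzero letters, the integrals over $\mathcal C_0$, over $\mathcal C_i$ with $1\le i<j$, and over $\mathcal C_j$ are therefore bounded by
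\begin{equation}\label{eq:three}
CmR^{m-r}C^h,\qquad Cm\lambda_1^m\delta^d\lambda_j^{-r}(C/\delta)^h,\qquad C\lambda_j^{m-r}(CM)^h,
\end{equation}
respectively. The last two integrals vanish when $h=0$.

\textbf{Step 3 (the $L^2$ bound).}
There are at most $(kM)^h$ such words, and $M^2\eta/\delta\to0$. Combine \eqref{eq:three} with Lemma~\ref{lem:word}. The sums over $h$ and $r$ are geometric. In $L^2$, the contributions to \eqref{eq:taylor} are at most
\[
CpmR^m\ \text{ from }\mathcal C_0,\qquad
Cm\lambda_1^m\delta^d\ \text{ from }\mathcal C_i,\qquad
C\lambda_j^mM^4\eta^2\ \text{ from }\mathcal C_j\text{ with }h\ge2 .
\]
By \eqref{eq:tuning}, their total is at most $Cm\lambda_j^mM^9(p^{-1}+\Delta^2)$.

It remains to treat $\mathcal C_j$ with $h=1$. The integral vanishes unless the nonzero letter is $j$, and then it equals $q'(\mu_j)\lambda_j^{1-r}$. The $r$ such words have the same value of $T_{\mathbf a}$. They contribute $q'(\mu_j)\sum_r\lambda_j^{1-r}T_{(j,0,\dots,0)}$. By Lemma~\ref{lem:word}, this is within $Cm\lambda_j^m\Delta$ of $q'(\mu_j)\mathcal L_{\ell,j}$ in $L^2$. The bound on $\|\mathcal R\|_2$ follows, since $M^9\Delta\to0$.

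\textbf{Step 4 (the mean).}
By independence of the blocks, $\E T_{\mathbf a}$ is obtained by replacing each $H_b$ by $E_b$. So $|\E T_{\mathbf a}|\le(C\Delta)^r$ if $h\ge1$, with an extra factor $p$ if $h=0$. Use \eqref{eq:three} with $h\le r$, and sum over the $(k+1)^r$ words. Since $\Delta/\delta\to0$, the term $r=1$ dominates, and
\[
|\E U[q]-\tr q(\Sigma)|\le C\Delta\bigl(pmR^m+m\lambda_1^m\delta^{d-1}+M\lambda_j^m\bigr)\le Cm\lambda_j^m\Delta .
\]
As $\E\mathcal L_{\ell,j}=0$, this is the bound on $\E\mathcal R$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clt}]
It suffices to prove convergence in law and of second moments along any sequence of nodes. We may assume that the set of admissible $j$ is constant and that $\mu$ and $p/N$ converge. By Lemma~\ref{lem:word}, the terms $r>r_0$ of $\sqrt p\,\mathcal L_{\ell,j}$ have $L^2$ norm at most $C\sum_{r>r_0}r^2\varkappa^{-2r}$. We may therefore fix $r_0$ and study
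\[
F=\sqrt p\sum_j\sum_{r\le r_0}\alpha_{j,r}Y_{j,r}
\]
with bounded real coefficients $\alpha_{j,r}$. Constants below may depend on $r_0$.

\textbf{Step 1 (variance).}
The variable $F$ is a sum of orthogonal terms indexed by sets of at most $r_0$ blocks, each multilinear in its blocks. Let $W_b$ be independent copies of $W$. By Lemma~\ref{lem:block}, replacing $\Xi_b$ by $(D/N)^{1/2}\Sigma^{1/2}W_b\Sigma^{1/2}$ multiplies the second moment of each term by $1+o(1)$. After this replacement, different values of $r$ are orthogonal, and
\[
\E Y_{j,r}Y_{j',r}=\frac{\mu_j\mu_{j'}\sigma^{4(r-1)}}{N^r}\,\frac{D^r}{(D)_r}
\sum_{\varsigma}\E\bigl[\mathcal K_j(W_1,\dots,W_r)\,\mathcal K_{j'}(W_{\varsigma(1)},\dots,W_{\varsigma(r)})\bigr].
\]
Here $\mathcal K_j(W_1,\dots,W_r)=v_j^\top W_1P_0\cdots P_0W_rv_j$, and $\varsigma$ runs over permutations. We claim that the last sum is $2p^{r-1}(\mathbf 1\{j=j'\}+o(1))$. For $r=1$ this follows from the last part of Assumption~\ref{a:moment}.

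Let $r\ge2$. For fixed vectors $u,u'$ we have $\E|Wu|^2\le Cp|u|^2$ and $\E(u^\top Wu')^2\le C|u|^2|u'|^2$. A diagonal matrix $W'$ whose entries have bounded second moments satisfies $\E|W'u|^2\le C|u|^2$. Hence changing the diagonal variances to $2$ alters $\mathcal K_j$ by a variable of second moment $O(p^{r-2})$. After this change the $W_b$ are orthogonally invariant, so we may take $v_j$ to be the $j$-th coordinate vector. Then
\[
\mathcal K_j=\sum_{i_1,\dots,i_{r-1}>k}(W_1)_{ji_1}(W_2)_{i_1i_2}\cdots(W_r)_{i_{r-1}j}.
\]
The summands are orthogonal, and $O(p^{r-2})$ of them have a repeated index. Each of the others is a cycle through $j$. It matches a cycle of the permuted form exactly when $j=j'$ and $\varsigma$ is the identity or the reversal. This proves the claim.

Thus the $Y_{j,r}$ are asymptotically uncorrelated, and $\lambda_j^{1-r}Y_{j,r}$ has asymptotic variance $(2\mu_j^2/N)(\tau_j/N)^{r-1}$. The sum over all $r\ge1$ is $2\mu_j^2/(N-\tau_j)=1/I_{\ell,j}$.

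\textbf{Step 2 (replacement by Gaussian blocks).}
Let $\tilde\Xi_b$ be independent centred Gaussian matrices with $\Cov\tilde\Xi_b=\Cov\Xi_b$. Let $\beta=2+\epsilon_1/2$. By (F3) and (F4), $\|\tr A\Xi_b\|_\beta\le C\|\tr A\Xi_b\|_2$, and the same holds for $\tilde\Xi_b$.

Consequently $\|f\|_\beta\le C_r\|f\|_2$ for every polynomial $f$ of degree $r$ that is affine in each block, whichever version of each block is used. To see this by induction, write $f-\E f=\sum_b\tr(A_b\Xi_b)$, where $A_b$ is a matrix of such polynomials of degree less than $r$ in the earlier blocks. Conditionally on those blocks, the $L^\beta$ norm of the $b$-th term is at most $C|(\Cov\Xi_b)^{1/2}A_b|$. Apply the induction hypothesis to each coordinate of this vector, and use Minkowski's inequality in $L^{\beta/2}$. This gives $\|\tr A_b\Xi_b\|_\beta\le C\|\tr A_b\Xi_b\|_2$, and (F4) completes the induction.

Let $F_b$ be the sum of the terms of $F$ that contain block $b$. By Step~1, sets of the same size $r$ carry the same second moment up to a factor $1+o(1)$. A fraction $r/D$ of them contain $b$. Hence $\E F_b^2\le C/D$, and $\E|F_b|^\beta\le CD^{-\beta/2}$. Now replace $\Xi_b$ by $\tilde\Xi_b$, one block at a time. The first two conditional moments of $F_b$ do not change. By Taylor's formula, the total change in $\E e^{\mathrm iF}$ is at most $CD^{1-\beta/2}\to0$.

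\textbf{Step 3 (normality).}
By \eqref{eq:dom}, $\tilde\Xi_b$ is the image of a standard Gaussian vector under a linear map of norm $O(\sqrt{D/p})$. Also, $\sqrt D\,G$ has the law of $\tilde\Xi_b$ plus an independent centred matrix. By Jensen's inequality and (F5), every fixed $L^\beta$ norm of $\|\tilde\Xi_b\|_{op}$ is $O(\sqrt D)$. The product rule now gives, for the Gaussian version of $F$ in standard coordinates,
\[
\|\,|\nabla F|\,\|_4\le CD^{r_0/2},\qquad \|\,\|\nabla^2F\|_{op}\|_4\le CD^{r_0/2}p^{-1/2}.
\]
Since $D\asymp\log p$, (F2) shows that $F$ is asymptotically normal; if $\Var F\to0$ there is nothing to prove. The Cram\'er--Wold device and $r_0\to\infty$ finish the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:4.2}}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
\textbf{Step 1 (the weights).}
We have $0\le(N-\tau)_+-\psi(N,\tau)\le\epsilon\tau$, and the difference vanishes unless $\tau<N<(1+2\epsilon)\tau$. Assumption~\ref{a:frac} gives $\sum_\ell\psi(N_\ell,\tau_j)\ge c_0^2L\tau_j$. By Cauchy--Schwarz and $\psi(N,\tau)\le(N-\tau)_+$,
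\[
\frac1{\mathcal I_j}\le\mathsf v_j^2\le\frac{2\mu_j^2}{\sum_\ell\psi(N_\ell,\tau_j)} .
\]
This proves (ii). Let $\mathcal T_j$ be an interval $|\tau-\tau_j|\le Cp\delta$. On $\mathcal T_j$, the function $\omega_\ell$ vanishes unless $\ell$ is $j$-admissible. It is Lipschitz, with $\omega_\ell\le C/L$ and $|\omega_\ell'|\le C/(Lp)$ almost everywhere.

\textbf{Step 2 (the pilot).}
Let $\mathbb D_r=\{y\in\mathbb C^{k+1}:|y-\mu|_\infty\le r\}$. For a random function $f$ holomorphic near $\mathbb D_{2\delta}$, Cauchy's formula and Minkowski's inequality give
\begin{equation}\label{eq:cauchy}
\Bigl\|\sup_{\mathbb D_\delta}|f|\Bigr\|_2\le2^{k+1}\sup_{y\in\mathbb D_{2\delta}}\|f(y)\|_2 .
\end{equation}
On $\mathbb D_{2\delta}$ we have $|q_j(\mu_j)|\asymp\lambda_j^m$ and $|q_j'(\mu_j)|\asymp m\lambda_j^m$. For $q=q_j$ or $xq_j$, \eqref{eq:tuning} gives $|\tr q(\Sigma)-q(\mu_j)|\le C\lambda_j^m/p$. Node $\ell_*$ is $j$-admissible for every $j$. By Lemma~\ref{lem:expand} and \eqref{eq:cauchy},
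\[
\sup_{y\in\mathbb D_\delta}\Bigl|\frac{U_{\ell_*}[xq_j]}{U_{\ell_*}[q_j]}-\mu_j\Bigr|=O_{\PP}(mp^{-\gamma})=o_{\PP}(\delta).
\]
By Lemma~\ref{lem:block}, for every node,
\begin{equation}\label{eq:trace}
|\E U_\ell[x]-\tr\Sigma|\le Cp\Delta,\qquad \Var U_\ell[x]\le C .
\end{equation}
Hence $\tilde\mu_0-\mu_0=o_{\PP}(\delta)$. Since $q_j$ depends only on $y_0,\dots,y_{j-1}$, induction on $j$ shows that $\PP(\tilde\mu\in\mathbb D_\delta)\to1$. We work on this event, on which $\tilde\tau_j\in\mathcal T_j$.

\textbf{Step 3 (the aggregated remainder).}
Fix $j\ge1$. For admissible $\ell$ put
\[
\mathcal R_\ell(y)=\frac{U_\ell[q_j]-\tr q_j(\Sigma)}{q_j'(\mu_j)}-\mathcal L_{\ell,j},
\qquad \mathfrak e=\Delta+\frac{\log^9p}{p\sqrt L}.
\]
Let $b_\ell$ be deterministic, zero at inadmissible nodes, with $|b_\ell|\le C/L$. The nodes are independent. Lemma~\ref{lem:expand} thus bounds the mean of $\sum_\ell b_\ell\mathcal R_\ell(y)$ by $C\Delta$, and its standard deviation by $C\mathfrak e$. With \eqref{eq:cauchy},
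\begin{equation}\label{eq:agg}
\Bigl\|\sup_{y\in\mathbb D_\delta}\Bigl|\sum_\ell b_\ell\mathcal R_\ell(y)\Bigr|\Bigr\|_2\le C\mathfrak e,
\qquad
\Bigl\|\sum_\ell b_\ell\mathcal L_{\ell,j}\Bigr\|_2\le\frac C{\sqrt{Lp}} .
\end{equation}
The effect of estimating the weights satisfies
\[
\Bigl|\sum_\ell\{\omega_\ell(\tilde\tau_j)-\omega_\ell(\tau_j)\}\{\mathcal L_{\ell,j}+\mathcal R_\ell(\tilde\mu)\}\Bigr|
\le\int_{\mathcal T_j}\sup_{y\in\mathbb D_\delta}\Bigl|\sum_\ell\omega_\ell'(\tau)\{\mathcal L_{\ell,j}+\mathcal R_\ell(y)\}\Bigr|\,d\tau .
\]
By \eqref{eq:agg} with $b_\ell=p\,\omega_\ell'(\tau)$, the right side has $L^2$ norm at most $C\delta\{(Lp)^{-1/2}+\mathfrak e\}$. Given the data, the rounding errors are independent and centred, so their weighted average is $O_{\PP}(p^{-m}L^{-1/2})$.

Divide equation $0$ of \eqref{eq:moment} by $p$, and equation $j\ge1$ by $q_j'(\mu_j)$. Write the resulting system as $\Psi(x)=\mathsf u$, and let $e=\mathsf u-\Psi(\mu)$. The bounds above and \eqref{eq:trace} give
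\begin{equation}\label{eq:resid}
e_0=O_{\PP}\Bigl(\Delta+\frac1{p\sqrt L}\Bigr),\qquad
e_j=\sum_\ell\omega_\ell(\tau_j)\mathcal L_{\ell,j}+o_{\PP}\bigl((Lp)^{-1/2}\bigr)+O_{\PP}(\Delta).
\end{equation}

\textbf{Step 4 (the Gaussian limit).}
By Lemma~\ref{lem:clt}, we can couple each node, independently of the others, with a standard Gaussian vector $(\zeta_{\ell,j})_j$ so that $\|I_{\ell,j}^{1/2}\mathcal L_{\ell,j}-\zeta_{\ell,j}\|_2\to0$ uniformly. These differences are centred and independent across nodes. Hence
\[
\Bigl\|\sum_\ell\omega_\ell(\tau_j)\bigl(\mathcal L_{\ell,j}-I_{\ell,j}^{-1/2}\zeta_{\ell,j}\bigr)\Bigr\|_2^2=o(\mathsf v_j^2).
\]
The sums $\sum_\ell\omega_\ell(\tau_j)I_{\ell,j}^{-1/2}\zeta_{\ell,j}$ are independent across $j$, with laws $\mathcal N(0,\mathsf v_j^2)$.

\textbf{Step 5 (solving the equations).}
Let $|x-\mu|_\infty\le3\delta$ and $j\ge1$. By \eqref{eq:qprime} and \eqref{eq:tuning}, the ratio $q_j'(x_i)/q_j'(\mu_j)$ is $O(p^{-2})$ for $i=0$ or $i>j$, and $O(p^{-1})$ for $1\le i<j$. By \eqref{eq:filter}, it is $1+O(m\delta)$ for $i=j$. The gradient of $\Psi_0$ is $(1-k/p,1/p,\dots,1/p)$. So the Jacobian of $\Psi$ is $I_{k+1}+o(1)$, uniformly on this cube, which contains the search region.

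The map $x\mapsto x+\mathsf u-\Psi(x)$ is therefore a contraction there. It maps the cube $|x-\mu|_\infty\le\delta$ into itself when $|e|_\infty\le\delta/2$, which has probability tending to one. Thus \eqref{eq:moment} has a unique solution in the search region, and $\hat\mu-\mu=e+o(|e|)$. All the $\mathsf v_j$ are of order $(Lp)^{-1/2}$. Part (i) now follows from \eqref{eq:resid} and Step~4.

\textbf{Step 6 (communication).}
The pilot takes $O(\log p)$ bits. Its entries lie in $[0,p]$, so always $|U_\ell[q_j]|\le p(p+\sum_b\tr S_{\ell,b})^M$. An integer $n$ has a prefix-free code of length $O(\log(2+|n|))$. By Jensen's inequality, the integer $p^m\check U_{\ell,j}$ has expected length $O(M\log p)$. This proves (iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ci}]
On $\mathcal T_j$, the functions $\psi(N_\ell,\tau)$ and $\psi(N_\ell,\tau)^2/(N_\ell-\tau)$ have bounded Lipschitz constants in $\tau$. Their sums over $\ell$ are of order $Lp$. Since $\tilde\mu\in\mathbb D_\delta$ with probability tending to one, $\hat{\mathsf v}_j/\mathsf v_j\to1$ in probability. Apply Theorem~\ref{thm:clt} and Slutsky's theorem.
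\end{proof}

\section{Proofs for Section~\ref{sec:4.3}}

\subsection{An inequality for rectangular functions}

The next lemma is an infinitesimal form of the inequality of \citet{hadar}. It is closely related to the Gap-Hamming lower bound \citep{cr,vidick}. We give a short direct proof.

\begin{lemma}\label{lem:gh}
Let $\zeta,\chi$ be independent standard Gaussian vectors in $\mathbb R^n$, and let $\Pi=\Pi(\zeta,\chi)$ be rectangular with entropy $\mathsf H$. Then
\[
\|\E[\zeta^\top\chi\mid\Pi,\chi]\|_2^2\le\min\{2\mathsf H,n\}.
\]
\end{lemma}

\begin{proof}
The bound $n$ is trivial, and we may assume $\mathsf H<\infty$. Given $\Pi$, the vectors $\zeta$ and $\chi$ are independent. Let $\Gamma_1=\Cov(\zeta\mid\Pi)$ and $\Gamma_2=\E[\chi\chi^\top\mid\Pi]$. The variance decomposition gives
\[
\|\E[\zeta^\top\chi\mid\Pi,\chi]\|_2^2=n-\E\tr(\Gamma_1\Gamma_2).
\]
The inequality $x\ge1+\log x$, applied to eigenvalues, gives $\tr(\Gamma_1\Gamma_2)\ge n+\log\det\Gamma_1+\log\det\Gamma_2$. Gaussian laws maximise the differential entropy $\mathsf h$ for given second moments. Therefore
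\[
\tfrac12\E(\log\det\Gamma_1+\log\det\Gamma_2)\ge\mathsf h(\zeta,\chi\mid\Pi)-\mathsf h(\zeta,\chi)=-\mathsf H .\qedhere
\]
\end{proof}

\subsection{The bound for one node}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
Write $\|Y\|_*=\|\E[Y\mid\Pi,\xi]\|_2$, which is a seminorm bounded by $\|Y\|_2$. Put $\kappa=\{(1+\mathsf H)/p\}^{1/4}$. Constants may depend on $r_0$.

\textbf{Step 1 (path polynomials).}
Regard the entries of $Z$ as edge weights on the complete bipartite graph of rows and columns. Label row $i$ by $g_i$ and column $u$ by $\xi_u$. A path is an alternating sequence of distinct vertices. Its monomial is the product of its edge weights and of the labels of its two ends. For $r,s\ge1$ with $|r-s|\le1$, let $\mathsf P_{r,s}$ be the sum of the monomials of the paths with $r$ rows and $s$ columns. When $r=s$ we use only the paths that end at a column or, equivalently, only those that end at a row. Set $\mathsf P_{1,0}=|g|^2-n$. In particular $\mathsf P_{1,1}=g^\top Z\xi$.

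Different pairs $(r,s)$ involve different edge sets, so the $\mathsf P_{r,s}$ are orthogonal. Counting paths gives
\begin{equation}\label{eq:pathvar}
\E\mathsf P_{r,r}^2\le n^rp^r,\qquad \E\mathsf P_{r,r\pm1}^2\le2n^rp^{r\pm1}.
\end{equation}
We shall prove that, for $r\le r_0$,
\begin{align}
\|\mathsf P_{r,r}-a\mathsf P_{r+1,r}\|_*&\le Cp^{r}\kappa,\label{eq:col}\\
\|\mathsf P_{r,s}-a\mathsf P_{r,s+1}\|_*&\le Cp^{(r+s)/2}\kappa,\qquad s\in\{r-1,r\}.\label{eq:row}
\end{align}

\textbf{Step 2 (extending a path at a column).}
Let $\mathfrak p$ range over the paths in $\mathsf P_{r,r}$, ending with a row $i$ followed by a column $u$. Let $f_{\mathfrak p}$ be the monomial of $\mathfrak p$ with the factor $Z_{iu}\xi_u$ deleted. Write $Z_u$ for the $u$-th column of $Z$, and define
\[
\mathcal D=\sum_{\mathfrak p}f_{\mathfrak p}\bigl\{Z_{iu}(\xi_u-ag^\top Z_u)+ag_i\bigr\}.
\]
Split $g^\top Z_u=\sum_{i'}g_{i'}Z_{i'u}$ according to whether the row $i'$ lies on $\mathfrak p$. This gives
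\[
\mathcal D=\mathsf P_{r,r}-a\mathsf P_{r+1,r}-a\mathcal E,\qquad
\mathcal E=\sum_{\mathfrak p}\sum_{i'\in\mathfrak p}f_{\mathfrak p}\,g_{i'}\bigl(Z_{iu}Z_{i'u}-\mathbf 1\{i=i'\}\bigr).
\]
Given $(g,\xi)$, each summand of $\mathcal E$ is a multiple of a product of Hermite polynomials in distinct entries of $Z$. These entries cover exactly the vertices of $\mathfrak p$. So each summand is orthogonal to all but a bounded number of the others, and $\|a\mathcal E\|_2\le Cp^{r-1/2}$. To prove \eqref{eq:col}, it remains to bound $\|\mathcal D\|_*$.

For a set $J$ of columns, let $\mathcal D_J$ be the part of $\mathcal D$ in which the last column of $\mathfrak p$ lies in $J$ and its other columns do not. Then $\mathcal D$ is $2^r$ times the average of $\mathcal D_J$ over all $J$. Fix $J$, and let $\mathcal G$ be generated by $g$ and $(\xi_u,Z_u)_{u\notin J}$. We have
\begin{equation}\label{eq:DJ}
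\mathcal D_J=\sum_{u\in J}\bigl\{(h^\top Z_u)(\xi_u-ag^\top Z_u)+a\,h^\top g\bigr\}.
\end{equation}
Here $h_i$ is the sum of $f_{\mathfrak p}$ over the possible initial parts of $\mathfrak p$, up to the row $i$. The vector $h$ is $\mathcal G$-measurable, and $\E|h|^2\le Cp^{2r-1}$ by orthogonality.

\textbf{Step 3 (reduction to independent inputs).}
We remove the correlation between $X$ and $\xi$ by common randomness, a device used for local bounds by \citet{hadar}. Given $\mathcal G$, the pairs $(X_u,\xi_u)$, $u\in J$, are independent $\mathcal N(0,\Gamma)$ vectors, where
\[
\Gamma^{-1}=\begin{pmatrix}I_n&-ag\\-ag^\top&1+a^2|g|^2\end{pmatrix},
\qquad
\Gamma^{-1}\begin{pmatrix}X_u\\\xi_u\end{pmatrix}=\begin{pmatrix}Z_u\\\xi_u-ag^\top Z_u\end{pmatrix}.
\]
Let $\nu=2+a^2|g|^2$. Then $\|\Gamma^{-1}\|_{op}\le\nu$. On an extended probability space we may thus write
\[
(X_u,\xi_u)=O_u+\nu^{-1/2}(\zeta_u,\chi_u).
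\]
Given $\mathcal G$, all the variables on the right are independent, $O_u\sim\mathcal N(0,\Gamma-\nu^{-1}I_{n+1})$, and $(\zeta_u,\chi_u)\in\mathbb R^n\times\mathbb R$ is standard Gaussian. Given $\mathcal G$ and $(X_u,\xi_u)$, the vector $(\zeta_u,\chi_u)$ has mean $\nu^{-1/2}\Gamma^{-1}(X_u,\xi_u)$ and covariance $I_{n+1}-\nu^{-1}\Gamma^{-1}$. Comparing with \eqref{eq:DJ}, we obtain the exact identity
\[
\mathcal D_J=\nu\,\E\Bigl[\sum_{u\in J}(h^\top\zeta_u)\chi_u\Bigm|X,\xi,\mathcal G\Bigr].
\]

Now condition on $\mathcal G$, on the $O_u$, and on the components of the $\zeta_u$ orthogonal to $h$. Then $\Pi$ is a rectangular function of the independent standard Gaussian vectors $(h^\top\zeta_u/|h|)_{u\in J}$ and $(\chi_u)_{u\in J}$, and $\xi$ is a function of the second. Further conditioning increases the $L^2$ norm of a conditional expectation, and on average it decreases entropy. Let $\mathsf H_{\mathcal G}$ be the entropy of the conditional law of $\Pi$ given $\mathcal G$. Lemma~\ref{lem:gh} and Cauchy--Schwarz yield
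\[
\|\mathcal D_J\|_*^2\le\E\bigl[\nu^2|h|^2\min\{2\mathsf H_{\mathcal G},p\}\bigr]
\le\|\nu^2|h|^2\|_2\,\sqrt{2p\mathsf H}\le Cp^{2r}\sqrt{\mathsf H/p}.
\]
The last step uses the equivalence of moments for Gaussian polynomials of bounded degree. This proves \eqref{eq:col}.

\textbf{Step 4 (extending a path at a row).}
For $s\ge1$, repeat Step~2 with rows and columns exchanged. The error term has $L^2$ norm at most $Cp^{(r+s-1)/2}$. The analogue of \eqref{eq:DJ}, for a set $J$ of rows, is
\[
\sum_{i\in J}\bigl\{(h^\top Z_{i\cdot})w_i+a\,h^\top\xi\bigr\},\qquad w_i=g_i-a\xi^\top Z_{i\cdot},
\]
where $h$ is determined by $\xi$ and $(g_i,Z_{i\cdot})_{i\notin J}$. Condition on these variables. Then $w_i$ is uncorrelated with $X_{i\cdot}=ag_i\xi+Z_{i\cdot}$, and hence independent of it. By joint normality, the mean of $(h^\top Z_{i\cdot})w_i$ given also $X$ is $\Cov(h^\top Z_{i\cdot},w_i)=-a\,h^\top\xi$. The displayed sum thus has seminorm zero, and \eqref{eq:row} follows. For $(r,s)=(1,0)$ we have $\mathsf P_{1,0}-a\mathsf P_{1,1}=\sum_i(g_iw_i-1)$, which has seminorm zero for the same reason.

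\textbf{Step 5 (the best combination).}
Let $\tilde{\mathsf P}_{r,s}=a^{r+s-2}\mathsf P_{r,s}$. Chaining \eqref{eq:col} and \eqref{eq:row} gives
\[
\|\mathsf P_{1,1}-\tilde{\mathsf P}_{r,s}\|_*\le Cp\kappa,\qquad 1\le r\le r_0,\quad |r-s|\le1 .
\]
Put $x=n\vartheta^2/p$. By \eqref{eq:pathvar}, $\E\tilde{\mathsf P}_{r,s}^2$ is at most $np\,x^{r-1}$ times $2/\vartheta$, $1$ or $2\vartheta$, for $s=r-1$, $r$ or $r+1$. Take the convex combination of these orthogonal variables with weights inversely proportional to these bounds. Since $\vartheta/2+1+1/(2\vartheta)=(1+\vartheta)^2/(2\vartheta)$, its second moment is at most
\[
\frac{2\vartheta np}{(1+\vartheta)^2}\Bigl(\sum_{r=0}^{r_0-1}x^{-r}\Bigr)^{-1}
\le\frac{2\vartheta np}{(1+\vartheta)^2}\Bigl\{\Bigl(1-\frac1x\Bigr)_++\frac1{r_0}\Bigr\}=:V .
\]
Hence $\|\mathsf P_{1,1}\|_*\le\sqrt V+Cp\kappa$.

\textbf{Step 6 (the score).}
Given $\xi$, we have $(Xv)_i=\sqrt\theta\,g_i+(Zv)_i$. Gaussian conditioning gives
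\[
\E[g_i(Zv)_i\mid X,\xi]=\sqrt\theta\,\frac{(Xv)_i^2-(1+\theta)}{(1+\theta)^2}.
\]
Therefore $\E[\mathsf P_{1,1}\mid X,\xi]=2\sqrt{\vartheta p}\,(|\xi|^2/p)\,\mathsf S$. Since $\E[\mathsf S^2\mid\xi]\le n/2$, we have $\|(|\xi|^2/p-1)\mathsf S\|_2^2\le n/p$. It follows that
\[
\|\mathsf S\|_*\le\Bigl(\frac V{4\vartheta p}\Bigr)^{1/2}+C\sqrt p\,\kappa .
\]
The left side and the first term on the right are both $O(\sqrt p)$. Hence $\|\mathsf S\|_*^2\le V/(4\vartheta p)+Cp\kappa$, which implies the lemma.
\end{proof}

\subsection{Proofs of the efficiency results}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Step 1 (reduction to one spike).}
Rescale so that $\sigma^2=1$. Fix the eigenvectors $v_i$, $i\ne j$, to be the last $k-1$ coordinate vectors. Those coordinates of the data then have a known law and are independent of the rest, so they can be included in the seed. Replacing $p$ by $p-k+1$ changes $\mathcal I_j^\circ$ by $O(L)$. We may thus assume that $\Sigma=I_p+\theta vv^\top$, with $\theta\in\mathcal U=[\lambda_j^\circ-\varrho_p,\lambda_j^\circ+\varrho_p]$.

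Let $v$ be uniform on the sphere. Independently, let $\theta$ have the density
\[
\varphi(\theta)=\varrho_p^{-1}\cos^2\{\pi(\theta-\lambda_j^\circ)/(2\varrho_p)\},\qquad\theta\in\mathcal U .
\]
Its Fisher information is $\pi^2/\varrho_p^2=o(p)$.

\textbf{Step 2 (information adds over the nodes).}
Let $\Omega$ be the seed, $\Pi$ the list of all messages, and $\Pi_\ell$ the list of messages sent or received by node $\ell$. Let $\mathsf S_\ell$ be the score for $\theta$ of the data at node $\ell$, and put $\mathsf s_\ell=\E[\mathsf S_\ell\mid\Pi,\Omega,\theta,v]$.

Given $\Omega$, each level set of $\Pi$ is a product over the nodes. Its $\ell$-th factor consists of the data sets for which node $\ell$, on receiving the listed messages, sends the listed replies. This factor depends only on $\Pi_\ell$. Hence $\mathsf s_\ell$ is a function of $(\Pi_\ell,\Omega,\theta,v)$, and the nodes' data are independent given $(\Pi,\Omega,\theta,v)$. So $\E\mathsf s_\ell\mathsf s_{\ell'}=\E\mathsf S_\ell\mathsf S_{\ell'}=0$ for $\ell\ne\ell'$.

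\textbf{Step 3 (each node).}
Draw $\vartheta\sim\varphi$ and $\xi\sim\mathcal N(0,I_p)$ independently, and consider the auxiliary prior $\theta=\vartheta|\xi|^2/p$, $v=\xi/|\xi|$. Again $v$ is uniform and independent of $\theta$. For $u>0$ we have $\int|\varphi(x)-\varphi(x/u)/u|\,dx\le C|u-1|/\varrho_p$. So the two priors are at total variation distance $O(1/(\varrho_p\sqrt p))=o(1)$. Since $\E[\mathsf s_\ell^2\mid\theta,v]\le N_\ell/2$,
\[
\E\mathsf s_\ell^2\le\E'[\mathsf s_\ell^2\,\mathbf 1\{\theta\in\mathcal U\}]+o(p),
\]
uniformly in $\ell$, where $\E'$ refers to the auxiliary prior.

Under that prior, generate the data $X_\ell$ of every node as in Lemma~\ref{lem:one}, with a common $\xi$. Let $\mathcal F_\ell$ be generated by $\vartheta$, $\Omega$, and the variables $(g,Z)$ of the other nodes. Given $\mathcal F_\ell$, the data of the other nodes are functions of $\xi$. Thus $\Pi_\ell$ is the transcript of a deterministic protocol between a holder of $X_\ell$ and a holder of $\xi$.

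Let $\Pi_\ell'$ equal $\Pi_\ell$ if $\theta\in\mathcal U$, and a dummy symbol otherwise. Given $\mathcal F_\ell$, it is a rectangular function of $(X_\ell,\xi)$. It has a prefix-free encoding, made of one flag bit followed, if $\theta\in\mathcal U$, by the messages. Its conditional entropy $\mathsf H_\ell$ therefore satisfies $L^{-1}\sum_\ell\E'\mathsf H_\ell\le1+B$. By Step~2 and Jensen's inequality,
\[
\E'[\mathsf s_\ell^2\,\mathbf 1\{\theta\in\mathcal U\}]\le\E'\bigl(\E'[\mathsf S_\ell\mid\Pi_\ell',\xi,\mathcal F_\ell]\bigr)^2 .
\]
Apply Lemma~\ref{lem:one} given $\mathcal F_\ell$, sum over $\ell$, and use concavity in $\mathsf H_\ell$. As $\varrho_p\to0$,
\[
\sum_\ell\E\mathsf s_\ell^2\le\mathcal I_j^\circ+Lp\Bigl\{\frac C{r_0}+C_{r_0}\Bigl(\frac{2+B}p\Bigr)^{1/4}+o(1)\Bigr\}.
\]
Since $B=o(p)$ and $r_0$ is arbitrary, $\sum_\ell\E\mathsf s_\ell^2\le\mathcal I_j^\circ+o(Lp)\le(1+o(1))\mathcal J$.

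\textbf{Step 4 (a truncated van Trees inequality).}
We adapt the argument of \citet{gl}. Let $T=\sqrt{\mathcal J}(\hat\lambda-\theta)$, let $\bar T$ be $T$ clipped to $[-\mathsf A,\mathsf A]$, and let $\mathsf r=\E\bar T^2$ be the Bayes risk. Integrate by parts in $\theta$, with the data, the seed and $v$ held fixed. Since $\varphi$ vanishes at the ends of $\mathcal U$,
\[
\sqrt{\mathcal J}\,\PP(|T|<\mathsf A)
=\E\Bigl[\bar T\Bigl(\sum_\ell\mathsf S_\ell+\frac{\varphi'}\varphi(\theta)\Bigr)\Bigr]
=\E\Bigl[\bar T\Bigl(\sum_\ell\mathsf s_\ell+\frac{\varphi'}\varphi(\theta)\Bigr)\Bigr].
\]
The summands in the last bracket are orthogonal. By Cauchy--Schwarz and Step~3, $\PP(|T|<\mathsf A)^2\le(1+o(1))\mathsf r$. By Markov's inequality, $\PP(|T|<\mathsf A)\ge1-\mathsf r/\mathsf A^2$. So either $\mathsf r>1$, or $\mathsf r\ge(1-\mathsf A^{-2})^2-o(1)$. The maximal risk is at least $\mathsf r$.
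\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
The lower bound is Theorem~\ref{thm:lower} with $\mathcal J=\mathcal I_j^\circ\asymp Lp$. For the upper bound, use Algorithm~\ref{alg} with equal weights on the observations. After decreasing $c_0$, Theorem~\ref{thm:clt} applies along every sequence $\Sigma\in\Theta_p$, with $\Delta=0$ and $\mathcal I_j/\mathcal I_j^\circ\to1$. The loss is bounded and continuous. Hence the maximal risk has limit superior at most $1+\epsilon/c_0^2$, and the budget is $O(\log^2p)\le B$. Let $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Let $\varepsilon\le1$. The first $L_0=\lceil Lp^{-5/4}\rceil$ nodes send their sample covariance matrices, with entries rounded without bias to multiples of $1/p$. This costs $O(p^{3/4}\log p)$ bits per node on average. The average of these matrices is within $O_{\PP}(L_0^{-1/2})$ of $\Sigma$ in operator norm. By the Davis--Kahan theorem, its $j$-th unit eigenvector $u$ satisfies
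\[
u^\top\Sigma u-\mu_j=O_{\PP}(1/L_0)=o_{\PP}\bigl((Lp)^{-1/2}\bigr).
\]

The server sends $u$ to each remaining node by subtractively dithered quantisation with step $\varepsilon/\sqrt p$, using independent dithers from the seed. The integers sent have absolute values summing to $O(p/\varepsilon)$, so a unary code takes $O(p/\varepsilon)$ bits. Node $\ell$ obtains $u+e_\ell$, where $e_\ell$ is uniform on the centred cube of side $\varepsilon/\sqrt p$ and is independent of $u$. With $S_\ell$ its sample covariance matrix, it returns
\[
(u+e_\ell)^\top S_\ell(u+e_\ell)-\frac{\varepsilon^2}{12p}\tr S_\ell-\sigma^2,
\]
rounded without bias to a multiple of $1/p$. Given $u$, these replies are independent with mean $u^\top\Sigma u-\sigma^2$. We have $\Var\tr(AS_\ell)=2\|\Sigma^{1/2}A\Sigma^{1/2}\|_F^2/N_\ell$ and $|e_\ell|\le\varepsilon$, and the variance of $(u+e_\ell)^\top\Sigma(u+e_\ell)$ given $u$ is $O(\varepsilon^2/p)$. So each reply has conditional variance at most $\{2(u^\top\Sigma u)^2+C\varepsilon\}/N_\ell$. Average the replies with weights proportional to $N_\ell$. The truncated risk is then at most $1+C\varepsilon+o(1)$, uniformly on $\Theta_p$. Rescaling $\varepsilon$ completes the proof.
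\end{proof}

\end{document}
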